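\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Inapproximability of Sensing Capacity for General Finite-Range Sensors on Two-Dimensional Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that no algorithm, given the sensing function, can approximate the sensing capacity of randomly placed finite-range sensors on a two-dimensional Markov random field. Fix any positive binary pairwise field with an ergodic infinite-grid limit, any discrete memoryless sensor noise of positive capacity, and distortions $0<D\le D'$ at which the rate-distortion function is positive. We determine the supremum $C^*(D)$ of the sensing capacity over all sensing functions. For every $0<R<C^*(D)$, we prove that it is undecidable whether a sensing function has capacity at least $R$ at distortion $D$, or capacity zero even at distortion $D'$. Without ergodicity, the gap between zero and an explicit positive rate remains undecidable at small distortions. In one dimension, with rational parameters and $D<D'$, an algorithm does separate the two cases.
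\end{abstract}

\section{Introduction}

We ask whether the number of sensors needed to sense a spatially structured environment can be calculated from a description of the sensors. We work in the model of Rachlin, Negi and Khosla \cite{RNK05}. Binary targets on a $k\times k$ grid form a Markov random field, $n$ identical sensors are dropped at random, and each reports a noisy function $\Psi$ of the targets near it. The sensing capacity $C_\Psi(D)$ is the supremum of the ratios $k^2/n$ at which the field can be recovered reliably with less than a fraction $D$ of errors. In \cite{RNK05} it is bounded from below, for arbitrary $\Psi$, by a finite-dimensional optimization over types. The analogy with channel coding suggests that there should be a matching converse, or at least an algorithm that brackets the capacity well enough to compare two sensors. We prove that no such algorithm exists.

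For fields with an ergodic limit, the undecidable gap is as wide as possible. For example, let the targets be independent fair bits, and let each sensor report one bit that is flipped with probability $0.1$. Some sensing functions attain $1\%$ errors with a number of sensors within $1\%$ of the Shannon limit for this model. Others cannot reliably attain $49\%$ errors, even with unlimited noiseless sensors. No algorithm can tell these two kinds apart. It follows that every computable converse assigns nearly the Shannon limit to some sensors of capacity zero.

Our sensors compress a rearranged copy of the field. The rearrangement preserves the field type, so it is a symmetry of every pairwise Markov prior. It is controlled by local phases in a cyclic group, and the sensors report the differences between nearby phases. In two dimensions, noisy differences determine most of the phases up to one global constant. The sensors disclose this constant only where the random targets happen to spell out a complete halting computation of a given program. If the program halts, such places have positive density, and any positive density is enough to decode the field. If it does not halt, the constant is hidden by an exact symmetry.

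Earlier work on sensing capacity gives achievability bounds \cite{RNK05,RNK11}, and upper and lower bounds for linear sensors \cite{AZS}. El Alaoui and Montanari \cite{EM} show that local estimators are nearly optimal on grids when a generic small fraction of the hidden labels is revealed. Without side information, symmetric observations can create long-range dependence in the posterior \cite{RvH,AMMSS}, and we exploit this. Elkouss and P\'erez-Garc\'{\i}a \cite{EPG} prove that the capacity of a finite-state channel cannot be approximated, using channels with long memory. Here the source and the channel are fixed, and both may be memoryless. Uncomputability results for two-dimensional entropies \cite{HM} and phase diagrams \cite{BCW} rest on hard constraints or ground states, whereas here every field has positive probability. The closest mechanism is Kari's use of finite tilings and a parity layer to show that surjectivity of planar cellular automata is undecidable \cite{Kari}. We must turn such a rare local effect into a change of distortion over the whole field, under noise, for an arbitrary pairwise prior, and at almost no cost in rate.

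Section \ref{sec:model} describes the model. Section \ref{sec:theorem} proves the main theorem, a version without ergodicity, and the contrasting result in one dimension. Section \ref{sec:examples} gives examples and consequences for capacity bounds.

\section{Sensor Network Model}\label{sec:model}

Logarithms have base 2, and $h$ is the binary entropy function. A $j$-square is a $j\times j$ square of sites, located by its lower left corner. Distances between sites use the maximum norm unless they are called Euclidean. The unit vectors are $e_1,e_2$. We write $d(\bff,\bff')$ for the fraction of sites at which two fields differ. An event holds w.h.p.\ if its probability tends to one as $k\to\infty$.

The target field $\bF$ is a binary array on the $k\times k$ torus, with law
\begin{equation}\label{mrf}
P_{\bF}(\bff)=Z^{-1}\prod_v g_1(f_v)\prod_{\{v,v'\}\text{ adjacent}}g_2(f_v,f_{v'}),
\end{equation}
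where $g_1,g_2$ are positive and $g_2$ is symmetric. This is the model of \cite{RNK05}, with the two directed factors of each edge merged. The probability of $\bff$ depends only on its \emph{field type}, which counts the 32 patterns formed by a site and its four neighbors.

There is a constant $\kappa\in(0,1/2]$ such that each site takes each value with probability at least $\kappa$, given all other sites. Hence a pattern on a set $S$ has probability between $\kappa^{|S|}$ and $(1-\kappa)^{|S|}$, given any values outside $S$. We use this repeatedly to compare events on disjoint sets with independent trials.

The field has an \emph{ergodic limit} if the law of every $j$-square converges as $k\to\infty$, and the resulting translation-invariant measure $\mu$ on $\{0,1\}^{\Z^2}$ is ergodic. This holds whenever the weights admit only one translation-invariant Gibbs measure \cite{FV}.

A \emph{sensing function} of range $c$ is a table $\Psi$ that assigns a letter of a finite alphabet $\cx$ to each pattern on the Euclidean disc of radius $c$. The \emph{ideal output} $X_v$ is its value on the disc centered at $v$. Thus any rule on $\Z^2$ that has bounded range and commutes with translations is a sensing function. On the torus it acts on the periodic extension of the field.

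The $n$ sensors occupy independent uniform sites, which the decoder knows. A sensor at $v$ returns a \emph{reading} in a finite alphabet $\cy$ with law $P_{Y|X}(\cdot|X_v)$. The readings are independent given the field and the sites. Letters with equal rows of $P_{Y|X}$ are interchangeable, so we keep one of each. We assume that at least two remain, which means that the noise channel has positive capacity.

\section{Sensor Network Capacity Theorem}\label{sec:theorem}

A rate $R>0$ is achievable at distortion $D$ if, with $n=\lceil k^2/R\rceil$ sensors, there are decoders whose estimates satisfy $d(\bF,\hat\bF)<D$ w.h.p. The sensing capacity $C_\Psi(D)$ is the supremum of the achievable rates, and is zero if there are none. We compare it with a limit defined by two quantities.

The source rate $r(D)$: For a field with ergodic limit $\mu$, let $r_j(D)$ be the minimum of $j^{-2}I(\bF_Q;\hat\bF_Q)$ over reproductions of a $j$-square $Q$ with expected distortion at most $D$ under $\mu$. The rate-distortion function is $r(D)=\inf_j r_j(D)$. It is less than one for $D>0$.

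The channel rate $K(\lambda)$: Consider the channel that maps a letter to a Poisson($\lambda$) number of independent readings of it. Its capacity is
\[
K(\lambda)=\max_{P_X}\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\,I(X;Y_1,\ldots,Y_j).
\]
For nondegenerate $P_X$, the information terms are nondecreasing in $j$ and rise from $0$ to $H(X)$. Hence $K$ is continuous and strictly increasing, from $0$ to the limit $\log|\cx|\ge1$. When $D>0$ and $r(D)>0$, we define the \emph{Shannon limit} $C^*(D)$ by
\begin{equation}\label{limit}
K\big(1/C^*(D)\big)=r(D).
\end{equation}

Several ingredients of the proof are classical. Block codes are made translation-invariant as in sliding-block coding \cite{GO}, using Krieger's marker argument \cite{Krieger}. Permuting patterns within fixed frames comes from symbolic dynamics \cite{Hedlund}. The global constant is hidden by Tseitin's linear constraints on a graph \cite{Tseitin}, and the phases are recovered by a Peierls argument of the kind used in \cite{DKLP}. We fix a universal Turing machine $U$ with a one-sided tape and binary inputs.

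\begin{theorem}[Undecidable gap for pairwise MRF, ergodic limit]\label{main}
Fix a field (\ref{mrf}) with an ergodic limit, a noise channel of positive capacity, and $0<D\le D'$ with $r(D')>0$. Every sensing function satisfies $C_\Psi(D)\le C^*(D)$. For every $0<R<C^*(D)$, there is an algorithm that turns each binary word $u$ into a sensing function $\Psi_u$, of range $O(1+|u|)$, such that
\begin{equation}\label{gap}
\begin{aligned}
C_{\Psi_u}(D)&\ge R &&\text{if $U$ halts on $u$,}\\
C_{\Psi_u}(D')&=0 &&\text{if $U$ does not halt on $u$.}
\end{aligned}
\end{equation}
In the second case, distortion $D'$ cannot be attained w.h.p.\ even from the ideal outputs at all $k^2$ sites. In particular, $\sup_\Psi C_\Psi(D)=C^*(D)$, and no algorithm separates the two cases of (\ref{gap}).
\end{theorem}

\begin{IEEEproof}
Step 1 proves the upper bound and extracts two properties of the field. Steps 2--6 construct the sensor. Steps 7 and 8 treat the two cases of (\ref{gap}).

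\step{Step 1: Source coding.}
We use two facts about finite alphabets \cite{CK}. The rate-distortion function is convex in the distortion, and jointly continuous in the source law and the distortion. The type covering lemma says that all sequences of type $P$ can be reproduced within a given distortion at a rate that exceeds the rate-distortion function of $P$ by $o(1)$, uniformly in $P$.

Let $\hat\bF$ satisfy $\limsup_k E\,d(\bF,\hat\bF)\le D$. Place $\lfloor k/j\rfloor^2$ disjoint $j$-squares $Q$ on the torus. By the Markov property, $H(\bF)\ge\sum_Q(H(\bF_Q)-4j)$. Also $H(\bF|\hat\bF)\le\sum_QH(\bF_Q|\hat\bF_Q)+2jk$. Subtracting, and using convexity and continuity, gives $\liminf_k k^{-2}I(\bF;\hat\bF)\ge r_j(D)-4/j$. Since $j$ is arbitrary,
\begin{equation}\label{converse}
\liminf_k k^{-2}I(\bF;\hat\bF)\ge r(D).
\end{equation}
Suppose that a rate $R'$ is achievable and $\lambda>1/R'$. A Poisson($\lambda k^2$) number of sensors is then sufficient w.h.p. Their readings are $k^2$ independent uses of the Poisson channel. So (\ref{converse}) gives $K(\lambda)\ge r(D)$, and $C_\Psi(D)\le C^*(D)$ follows.

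Now let $R<C^*(D)$. Given a codebook of patterns on an $m$-square, write $\eta_v$ for the fraction of errors made by the nearest codeword on the $m$-square at $v$. We claim the following.
\begin{itemize}
\item[(A)] There are $\lambda<1/R$, $\rho<K(\lambda)$, $D_1<D$, an integer $m$, and a codebook of at most $2^{\rho m^2}$ patterns, such that $k^{-2}\sum_v\eta_v\le D_1$ w.h.p.
\item[(B)] There is $\rho_0>0$ such that no sequence of sets of at most $2^{\rho_0k^2}$ fields contains, w.h.p., a field $\bff$ with $d(\bF,\bff)<D'$.
\end{itemize}
Property (B) holds for any $\rho_0<r(D')$, by (\ref{converse}) at distortion $D'$.

For (A), choose $j$, $\lambda<1/R$, $D_0<D_1<D$ and $\rho$ with $r_j(D_0)<\rho<K(\lambda)$. Take a large multiple $i$ of $j$, and then a large multiple $m$ of $i$. Cut the $m$-square into $i$-squares. In each, lay $(i/j-1)^2$ disjoint $j$-squares on a grid with its own offset in $[0,j)^2$. For any pattern, independent uniform offsets make the type of these $j$-squares close, with probability near one, to the empirical law of all $j$-squares in the pattern. So some choice of offsets does this. By the ergodic theorem, that empirical law is close to the marginal of $\mu$ with probability near one. Describe the offsets and apply the type covering lemma. The resulting codebook has rate at most $\rho$, and $\bar\eta=E_\mu\eta_0<D_1$.

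Translation invariance on the torus gives, for every $M$,
\[
E\Big|k^{-2}\sum_v\eta_v-\bar\eta\Big|\le E\Big|M^{-2}\sum_{v\in[0,M)^2}\eta_v-\bar\eta\Big|.
\]
The right side tends to zero as $k\to\infty$ and then $M\to\infty$. This proves (A). The ergodic limit is not used again.

Fix $0<\epsilon<1/10$ with
\[
7\epsilon\le\min(D-D_1,\rho_0),\qquad \rho+\epsilon<K(\lambda).
\]
We will choose constants $N,w,b,\delta,L$ in this order. The last one, $L$, is taken large enough for all the estimates below, and we set $B=12L$ and $t=\lfloor\sqrt L\rfloor$. None of these constants depends on $u$ or $k$.

\step{Step 2: Tiles and markers.}
A tile is a unit square with colored sides, and one color is called blank. An \emph{assembly} is a finite arrangement of tiles on $\Z^2$, connected through its non-blank sides, in which every non-blank side touches a side of the same color. There is a fixed finite tile set, with a distinguished \emph{seed} tile, that has the following property.
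\begin{itemize}
\item[(T)] From $u$ one can compute a row $\pi(u)$ of $|u|+2$ tiles, starting with the seed and joined by matching non-blank sides. An assembly containing $\pi(u)$ exists if and only if $U$ halts on $u$. Such an assembly is a rectangle whose only seed is its lower left tile.
\end{itemize}
This is the standard simulation of a machine by tiles \cite{Robinson,Kari}, which we recall. Each tile has a row class (bottom, middle or top) and a column class (left, middle or right). Exactly its outward sides are blank. The other east and west colors record the row class, and the other north and south colors record the column class. The seed is the only bottom left tile, so an assembly containing it is a rectangle. North and south colors also carry a tape symbol and, at the head, the state. East and west colors carry the state and direction of a moving head. The row $\pi(u)$ writes the initial state and the input, and it can be continued only by empty tape cells. Top tiles accept a head only in the halting state.

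Choose $N\ge1/\epsilon$ at least as large as the number of tiles. Label the tiles by elements of $\Z_N$, and let unused labels denote an all-blank tile. For $w\ge N+21$, a \emph{marker} is a pattern on a translate of $[0,w)^2$ of the following form. The boundary ring consists of ones. The interior is zero, except for a single one in each of rows $4,8,12,16$, in a column between $4$ and $N+3$. These four columns encode four \emph{registers} in $\Z_N$: a phase $s$, two keys $\xi_1,\xi_2$, and a tile. We identify a marker with its lower left corner.

The interior of a marker meets no other marker. Otherwise the ring of the second would cross the outermost interior layer of the first, which is zero. Therefore changing a register does not create, destroy or alter any other marker. It also preserves the field type, since it moves an isolated one through a region of zeros.

Given all values outside a $w$-square, the square is a marker with probability between $\kappa^{w^2}$ and $\alpha=N^4(1-\kappa)^{w^2}$. Splitting the positions into residue classes modulo $w$ shows that there are at most $2\alpha k^2$ markers w.h.p. Put $\ell=w^2$, and choose $w$ so large that
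\begin{equation}\label{wchoice}
2\alpha\ell^2\le\epsilon,\qquad 4m\ell\le\epsilon\ell^2,\qquad 4w\ell+1+2\log m\le\epsilon\ell^2 .
\end{equation}
In particular, $4\alpha<1$.

\step{Step 3: Anchors and shares.}
The \emph{view} of a site $v$ is the set of $x\in[-L,L]^2$ for which $v+x$ is a marker. A marker is \emph{eligible} if no other marker within distance $L$ has the same view. Go through the finitely many views in a fixed order. At each stage, accept every eligible marker with the current view that is farther than $L$ from all markers accepted at earlier stages. The accepted markers are the \emph{anchors}.

This rule has bounded range, commutes with translations, and depends only on marker positions. Anchors are more than $L$ apart, and every eligible marker is within distance $L$ of an anchor. A marker is \emph{lone} if no other marker is within distance $L$. Every lone marker is an anchor.

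Lone markers $z$ and $z+Be_i$ are \emph{linked} if the facing sides of their tiles have the same non-blank color. This link carries the key $\xi_i(z)$. A lone marker $z$ is \emph{valid} if each non-blank side of its tile is linked. If its tile is the seed, we also require that $z,z+Be_1,z+2Be_1,\ldots$ begin with lone markers whose tiles spell $\pi(u)$. This is the only place where $u$ enters the sensor. The \emph{share} of a valid marker is the following element of $\Z_N$:
\begin{equation}\label{share}
\sigma(z)=s(z)\,1\{\text{the tile of $z$ is the seed}\}
+\sum_{\substack{\text{east and north}\\ \text{links of }z}}\text{key}
-\sum_{\substack{\text{west and south}\\ \text{links of }z}}\text{key}.
\end{equation}

The \emph{header} of an anchor $z$ lists the differences $s(z')-s(z)$ for all anchors $z'$ within distance $2B$, in lexicographic order of $z'-z$. It also states whether $z$ is valid and, if so, gives its tile and share. There are at most $49^2$ differences. We therefore write headers as words of $J$ bits, where $J$ depends only on $N$.

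\step{Step 4: Pages.}
A \emph{patch} is an $\ell$-square. Its \emph{frame} consists of its $w$ outermost layers, and its \emph{core} is the rest. Let $b$ be a multiple of $\ell$, and consider a pattern $\ba$ on a $b$-square divided into patches. The \emph{layout} of $\ba$ records, for each patch, the pattern on its frame and whether the patch contains a whole marker.

For each possible frame, list the marker-free patches with that frame in lexicographic order. Split the list into consecutive $N$-\emph{tuples}, leaving fewer than $N$ patches over. Let $\tau\ba$ be the pattern obtained by moving the contents of every tuple one step cyclically. The layout determines the tuples and is preserved by $\tau$, so $\tau^N$ is the identity. Only cores change, and any $w$-square that meets a core lies inside its patch. Hence applying $\tau$ inside a field preserves the field type, and does not create, destroy or alter any marker.

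To quantize a patch, try each of the $m^2$ offsets of a grid of $m$-squares. Replace the complete squares by their nearest codewords from (A), set the other sites to zero, and keep the best result. There are at most $m^22^{\rho\ell^2}$ outcomes. Averaging over the offsets shows that the number of errors is at most
\begin{equation}\label{patch}
4m\ell+\sum_{v:\ v+[0,m)^2\,\subset\,\text{patch}}\eta_v .
\end{equation}
The \emph{description} of $\ba$ is its layout together with all its quantized patches. By (\ref{wchoice}), there are at most $2^{\epsilon b^2}$ layouts and at most $2^{(\rho+\epsilon)b^2}$ descriptions.

Choose $b$ so large that two conditions hold. First, $N2^{4w\ell}\ell^2\le\epsilon b^2$, so the leftover patches cover at most a fraction $\epsilon$ of the square. Second, the Poisson($\lambda$) channel has a code of length $(b-1)^2$, with a codeword for each description and maximal error probability at most $\epsilon$. Such a code exists by the channel coding theorem, since $\rho+\epsilon<K(\lambda)$.

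The \emph{pages} of an anchor $z$ are those $b$-squares with corner in $z+b\Z^2$ whose sites all satisfy two conditions. They are at distance more than $2t$ and at most $2B$ from $z$. They are also strictly closer to $z$, in Euclidean distance, than to any other anchor. Pages are disjoint. For large $L$, the set of sites within distance $2t$ of an anchor contains its marker and meets no page.

\step{Step 5: The sensing function.}
The rows of $P_{Y|X}$ are distinct. So there is a function $\varphi:\cy\to[0,1]$ whose conditional means $\bar\varphi(x)$, $x\in\cx$, are all different. Let $\bullet$ be the letter with the largest mean, and let $\circ$ be another letter.

The horizontal and vertical \emph{runs} at $v$ are the segments of $2t+1$ sites centered at $v$. The \emph{beacon} of an anchor $z$ consists of both runs at $z$, together with the horizontal run at $z+(t+j)e_2$ for each $j\le J$ at which its header has a one. For large $L$ it lies within distance $2t$ of $z$. The ideal outputs of $\Psi_u$ are as follows.
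\begin{itemize}
\item Beacon sites output $\bullet$.
\item On a page of $z$ that carries the pattern $\ba$, the bottom row and left column output $\circ$. The other $(b-1)^2$ sites output the channel codeword for the description of $\tau^{-s(z)}\ba$.
\item All other sites output $\circ$.
\end{itemize}
This rule commutes with translations and has range $O(1+|u|)$. Its table is computable from $u$, because the constants and codebooks are fixed finite data.

We check that beacons can be located. Call a run \emph{full} if all its letters are $\bullet$, and \emph{broken} if at least $t/(2b)$ of them are $\circ$.
\begin{itemize}
\item[(S)] Both runs at an anchor are full. Each of its $J$ header runs is full or broken according to the header bit. At every site that is not an anchor, at least one run is broken.
\end{itemize}
Only the last assertion needs proof. Moving right or up, one enters a page through a $\circ$. So any $b$ consecutive sites include a $\circ$ or a beacon site. Hence $t$ consecutive sites with at most $J+1$ beacon sites contain at least $\lfloor t/b\rfloor-J-1\ge t/(2b)$ letters $\circ$.

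Let $v$ be a site that is not an anchor. Its two runs together meet at most one beacon. If they meet none, both are broken. Otherwise let $z$ be the anchor of that beacon. If $v$ is not in the column of $z$, its vertical run has at most $J+1$ beacon sites. If $v$ is in that column but not in a header row, its horizontal run has at most one. If $v$ is in that column and in a header row, the upper half of its vertical run has at most $J$. This proves (S).

\step{Step 6: Pages cover most of the field.}
Cut the torus into a square array of $B$-squares, called \emph{blocks}, leaving $O(k)$ sites over. In each block, take the $7L$-square in the upper right corner, and let $A$ be the central $L$-square of that square. Call the block \emph{occupied} if $A$ contains a marker position and all sites within distance $L$ of $A$ have different views. This event depends only on the $7L$-square, and it forces an anchor in the block.

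We bound its failure probability, given any values outside the $7L$-square. The chance that $A$ has no marker is at most $(1-\kappa^{w^2})^{\lfloor L/w\rfloor}$. Next fix distinct sites $v,v'$ within distance $L$ of $A$. For $x\in[-L,L]^2$, let $S_x$ be the union of the $w$-squares at $v+x$ and $v'+x$. Filling the first square with a marker and the rest of $S_x$ with zeros makes the two views differ. Each $S_x$ meets at most $12w^2$ of these sets, so at least $L^2/(3w^2)$ of them are disjoint. The views therefore agree with probability at most $(1-\kappa^{2w^2})^{L^2/(3w^2)}$. There are at most $(3L)^4$ pairs.

The constant $\delta<\epsilon/2$ is fixed in Step 8 in terms of $N$ and $\epsilon$ alone. For large $L$, the bounds just obtained show that a block is unoccupied with conditional probability at most $\delta/2$. So w.h.p.\ all but $\epsilon k^2$ sites are within Euclidean distance $\sqrt2B$ of an anchor. Such a site lies in a page unless it is within distance $2t+b$ of an anchor, or within Euclidean distance $2b$ of the boundary of a Voronoi cell of the anchors.

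The first exception covers a fraction $O((t+b)^2/L^2)$ of the sites. For the second, each Voronoi cell is convex and contains the disc of radius $L/2$ about its anchor. Shrinking the cell about its anchor by the factor $1-6b/L$ keeps it at least $3b$ away from the original boundary. Comparing areas bounds the fraction of exceptional sites by $12b/L$. Thus, for large $L$,
\begin{equation}\label{cover}
\text{w.h.p.\ the pages cover all but $2\epsilon k^2$ sites.}
\end{equation}

\step{Step 7: The machine does not halt.}
Let $\ce$ be the event that some self-avoiding path with steps $\pm Be_i$ consists of $j=\lfloor k/(2B)\rfloor$ markers. Its probability is at most $k^2(4\alpha)^j$, which tends to zero. Outside $\ce$, every connected component of linked markers in the periodic extension is finite and embeds in the torus. The component of a valid seed then contains an invalid marker. Otherwise it would be an assembly containing $\pi(u)$, contrary to (T).

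For each valid seed, choose a path of links to an invalid marker, by a rule that depends only on marker positions and tiles. For $\bff\notin\ce$, define $T\bff$ by three operations.
\begin{itemize}
\item Add one to the phase of every anchor.
\item Apply $\tau$ to every page.
\item Along each chosen path, subtract one from the keys of links traversed eastward or northward, and add one to the keys of the other links traversed.
\end{itemize}
Let $T$ be the identity on $\ce$.

By Steps 2 and 4, $T$ preserves the field type, the marker positions and the tiles. It therefore preserves the anchors, pages, links and chosen paths. It also preserves the layouts, since the registers that change lie outside the pages. So $T^N$ is the identity, and $T$ is a bijection that preserves $P_{\bF}$.

The map $T$ also preserves every ideal output. Phase differences are unchanged, and $\tau^{-(s+1)}\tau\ba=\tau^{-s}\ba$. In (\ref{share}), a chosen path contributes $-1$ at its seed, which cancels the change of phase. It contributes zero at each intermediate marker, and its endpoint has no share.

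Let $\hat\bF$ be any estimate computed from the ideal outputs and independent randomness. This includes every decoder at every rate. Then $(T^j\bF,\hat\bF)$ has the same law as $(\bF,\hat\bF)$. Suppose that $d(\bF,\hat\bF)<D'$ w.h.p. Then w.h.p.\ $d(T^j\bF,\hat\bF)<D'$ for all $0\le j<N$.

Let $\bF^*$ agree with $\bF$ outside the tuples. On all $N$ patches of each tuple, let it repeat the single pattern that minimizes the total number of errors there. As $j$ varies, each patch of $\hat\bF$ in a tuple is compared once with each true patch of that tuple. Consequently, w.h.p.,
\[
d(\bF,\bF^*)\le\frac1N\sum_{j=0}^{N-1}d(T^j\bF,\hat\bF)<D'.
\]

We now count the possibilities for $\bF^*$. There are at most $(L^2+1)^{\lceil k/L\rceil^2}\le2^{\epsilon k^2}$ sets of anchors. The layouts take $\epsilon k^2$ bits. One pattern per tuple takes at most $k^2/N\le\epsilon k^2$ bits. The sites outside the tuples number at most $4\epsilon k^2$ w.h.p.: there are at most $2\epsilon k^2$ outside pages by (\ref{cover}), $\epsilon k^2$ in patches with markers by (\ref{wchoice}), and $\epsilon k^2$ in leftover patches. So w.h.p.\ $\bF^*$ belongs to a fixed set of at most $2^{7\epsilon k^2}$ fields. This contradicts (B), and proves the second case of (\ref{gap}).

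\step{Step 8: The machine halts.}
Choose $\lambda'>0$ with $\lambda+\lambda'<1/R$. The decoder draws independent Poisson numbers with means $\lambda k^2$ and $\lambda'k^2$, and selects disjoint groups of sensors of these sizes. There are enough sensors w.h.p., and the decoder's randomness can afterwards be fixed at its best value. We may thus assume that each site independently has a Poisson($\lambda$) number of \emph{main} readings and a Poisson($\lambda'$) number of \emph{reserve} readings.

\step{(a) Reading the beacons.}
Score each site by $\varphi$ of its first main reading, or by zero if it has none. Given $\bF$, the expected total score of a broken run is below that of a full run by at least $\gamma t$, where
\[
\gamma=(1-e^{-\lambda})\big(\bar\varphi(\bullet)-\bar\varphi(\circ)\big)/(2b).
\]
The decoder tests each run against the threshold $\gamma t/2$ below the mean of a full run.

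Call a block \emph{quiet} if, on every horizontal or vertical segment of at most $2t+1$ sites inside it, the total score differs from its conditional mean by less than $\gamma t/4$. Given $\bF$, blocks are quiet independently. By Hoeffding's inequality, the failure probability is $O(B^2t)\,e^{-\gamma^2t/24}$, which is at most $\delta/2$ for large $L$. A run meets at most two blocks. By (S), the decoder finds exactly the anchors of a block, and reads their headers correctly, if that block and its eight neighbors are quiet.

\step{(b) Copies of the computation.}
Distances between blocks are measured in the array. Let $G$ be the square grid graph on the blocks at distance at least six from the edge of the array. In each block $Q$, let $z_Q$ be the site at offset $(2L,2L)$ from its corner. The window $z_Q+[-L,L+w]^2$ determines whether $z_Q$ is a lone marker with a given tile. It is disjoint from the $7L$-square of Step 6. Let $\cg$ be the $\sigma$-field generated by all these windows.

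Fix an assembly as in (T). Let $\cz$ be the set of $Q\in G$ for which the sites $z_{Q'}$, over a rectangle of blocks $Q'$ with lower left block $Q$, are lone markers whose tiles form this assembly. The set $\cz$ is $\cg$-measurable. A prescribed lone marker is obtained by filling the rest of its window with zeros. Comparing disjoint rectangles with independent trials gives a constant $\theta>0$, depending on $u$, such that $|\cz|\ge\theta k^2$ w.h.p.

In each of these copies all markers are valid, and no link leaves the rectangle. When (\ref{share}) is summed over the copy, the keys cancel and the sum is $s(z_Q)$. Let $s_Q$ be the phase of the lexicographically first anchor in $Q$, or zero if there is none. For $Q\in\cz$, the header of $z_Q$ gives $s_Q-s(z_Q)$. Membership in $\cz$ can also be read from the headers. By (S), therefore,
\[
\chi_{Q,x}=1\{Q\in\cz,\ s_Q=x\},\qquad x\in\Z_N,
\]
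is a function of the ideal outputs within a distance of $Q$ that does not depend on $k$.

\step{(c) The phases up to a constant.}
The bound of Step 6 holds given $\cg$ and the field in all other blocks. The bound of (a) holds independently over blocks, given $\bF$. On an enlarged probability space, we may therefore \emph{flag} blocks independently with probability $\delta$, independently of $\cg$, so that every unflagged block is occupied and quiet.

An edge $QQ'$ of $G$ is \emph{spoiled} if a flagged block lies within distance 3 of one of its ends. For each edge, the decoder reads a value $\Delta_{QQ'}$ for $s_{Q'}-s_Q$ from the header of the first anchor that it finds in $Q$. It uses zero if this is impossible. The value is correct on unspoiled edges. The decoder then chooses $\hat s:G\to\Z_N$ to satisfy as many of the equations $\hat s_{Q'}-\hat s_Q=\Delta_{QQ'}$ as possible.

A \emph{cut} is the set of edges between two complementary connected subsets of $G$. It is \emph{heavy} if at least a fraction $1/N$ of its edges are spoiled. We claim that any two blocks $Q,Q'$ with different values of $\hat s-s$ are separated by a heavy cut.

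Let $S_0$ be the connected component of $Q$ in its level set of $\hat s-s$. Let $S$ be the component of $Q'$ in $G\setminus S_0$. The edges leaving $S$ form a cut, and $\hat s-s$ changes across each of them. So every satisfied edge of this cut is spoiled. Adding a uniform random constant to $\hat s$ on $S$ satisfies a fraction $1/N$ of the cut on average, and affects no other edge. By maximality, $\hat s$ satisfies at least that fraction. This proves the claim.

A cut with $j$ edges is dual to a self-avoiding loop, or to a self-avoiding path between boundary points. It lies within distance $2j$ of every block on its smaller side. Indeed, if $j$ is less than half the side of $G$, the smaller side fits in a $j\times j$ square of blocks, and otherwise the assertion is immediate.

At most $56j$ blocks can spoil an edge of the cut, and each spoils at most 112 edges. So the cut is heavy with probability at most $2^{56j}\delta^{j/(112N)}$. At most $C_0^j$ cuts with $j$ edges lie within distance $4j$ of a given block, where $C_0$ is an absolute constant.

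Call a block \emph{unsafe} if a flagged block lies within distance 5, or if, for some $j$, a heavy cut with $j$ edges lies within distance $4j$. Put $\beta=C_02^{56}\delta^{1/(112N)}$. We fix $\delta$ so small that
\[
121\delta+\sum_{j\ge1}\beta^j\le\epsilon/2 .
\]
Then each block is unsafe with probability at most $\epsilon/2$. Also $\beta<1/8$, so w.h.p.\ no heavy cut has more than $\log k$ edges. When longer cuts are ignored, the status of a block depends only on flags within distance $O(\log k)$. The number of unsafe blocks in any fixed set then has variance $O(k^2\log^2k)$.

Apply Chebyshev's inequality given $\cg$. W.h.p., at most a fraction $\epsilon$ of $G$ is unsafe, and at most a fraction $\epsilon$ of $\cz$ is unsafe. By the claim, $\hat s-s$ takes a single value $\omega_0$ on all blocks of $G$ within distance 2 of a safe block.

\step{(d) The constant.}
For $\omega\in\Z_N$, let
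\[
V_\omega=\sum_{Q\in G}\chi_{Q,\,\hat s_Q-\omega}.
\]
This counts the blocks of $\cz$ with $\hat s_Q-s_Q=\omega$. By (b) and (c), w.h.p.\ $V_{\omega_0}$ exceeds every other $V_\omega$ by at least $(1-2\epsilon)\theta k^2$. Since $\theta$ may be far smaller than the chance of misreading a beacon, we estimate these counts without bias.

Fix a site $v$ and a letter $x$. If $v$ has at least $|\cx|-1$ reserve readings, name the first $|\cx|-1$ of them $y_{x'}$, $x'\ne x$, and form
\[
\prod_{x'\ne x}\frac{\varphi(y_{x'})-\bar\varphi(x')}{\bar\varphi(x)-\bar\varphi(x')}.
\]
Divide by the probability of having that many readings. Use zero if there are fewer. This statistic is bounded, and its mean given $\bF$ is $1\{X_v=x\}$.

Each $\chi_{Q,x}$ is a linear combination of products of such indicators at distinct sites. Substituting the statistics gives bounded local estimators of the $\chi_{Q,x}$, and hence estimators $\hat V_\omega$. Given $\bF$ and the main readings, $\hat V_\omega$ has mean $V_\omega$ and variance $O(k^2)$, with a constant that depends on $u$. So w.h.p.\ the maximizer of $\hat V_\omega$ is $\omega_0$.

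\step{(e) Reconstruction.}
Ignore the $O(k)$ sites outside $G$ or near its edge, and let $v$ lie in a safe block $Q$. The anchors within distance $3B$ of $v$ determine which page, if any, contains $v$. The decoder finds these anchors correctly. The anchor $z$ of that page lies in a block $Q'$ within distance 2 of $Q$. The decoder knows $s_{Q'}=\hat s_{Q'}-\omega_0$, and reads $s_{Q'}-s(z)$ from the header of $z$. It therefore knows $s(z)$.

It decodes the channel codeword of the page from the main readings. It then moves the quantized patches $s(z)$ steps along the tuples specified by the layout, and outputs the resulting value at $v$. If the codeword is decoded correctly, this is the value at $v$ of the quantization of the true patch.

Given $\bF$, channel decoding errors on the true pages are independent and have probability at most $\epsilon$. So w.h.p.\ they affect at most $2\epsilon k^2$ sites. Sites outside pages contribute at most $2\epsilon k^2$ errors, and unsafe blocks contribute at most $\epsilon k^2$. By (\ref{patch}), (\ref{wchoice}) and (A), quantization contributes at most $(D_1+\epsilon)k^2$. Hence, w.h.p.,
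\[
d(\bF,\hat\bF)\le D_1+6\epsilon+o(1)<D,
\]
and the rate $R$ is achievable.
\end{IEEEproof}

For a field without an ergodic limit, only Step 1 changes. The type covering lemma gives a codebook of rate $1-h(D_1)+o(1)$ that reproduces every binary pattern within distortion $D_1<1/2$. So (A) holds whenever $K(1/R)>1-h(D)$. For (B), suppose that $D'<\kappa$. We have $H(\bF)\ge k^2h(\kappa)$. If $d(\bF,\hat\bF)<D'$ w.h.p., then Fano's inequality at each site gives $H(\bF|\hat\bF)\le k^2(h(D')+o(1))$. Thus (B) holds with any $\rho_0<h(\kappa)-h(D')$. Steps 2--8 now give the following theorem, which covers fields with coexisting phases.

\begin{theorem}[Undecidable gap for every pairwise MRF]\label{general}
Fix any field (\ref{mrf}) and a noise channel of positive capacity. Let $0<D\le D'<1/2$, and suppose that (B) holds, as it does whenever $D'<\kappa$. For every $R>0$ with $K(1/R)>1-h(D)$, there is an algorithm that turns each word $u$ into a sensing function $\Psi_u$ satisfying (\ref{gap}).
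\end{theorem}

The second dimension is needed. In one dimension, random gaps in the coverage make the posterior forget distant information. The algorithm below, run at a positive rate smaller than the one in (\ref{gap}), separates the two cases whenever $D<D'$.

\begin{theorem}[Decidable gap for one-dimensional fields]\label{line}
Let the targets lie on a cycle of $k$ sites with law (\ref{mrf}), and define the rate as $k/n$. Suppose that the weights and noise probabilities are rational. There is an algorithm that, given $\Psi$ and rationals $R>0$ and $0<D<D'$, halts and correctly asserts either $C_\Psi(D')\ge R$ or $C_\Psi(D)\le R$.
\end{theorem}

\begin{IEEEproof}
Give each site a Poisson($1/R$) number of readings. Divide the cycle into alternating segments of $m$ sites and separators of $2c+1$ sites, enlarging one separator to absorb the remainder. For $v$ in a segment, let $p_v$ be the probability that $F_v=1$, given the readings and the true values on the separators. Let $p'_v$ be computed in the same way, but with the separators set to zero and the sensors that see them discarded.

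The law on the cycle has a bounded density with respect to a stationary Markov chain with positive algebraic transition probabilities. So averages over segments obey the law of large numbers. Let $a_m$ be the limit of $k^{-1}\sum_v\min(p_v,1-p_v)$. Given the separators and readings, the segments are independent. Hence every decoder has distortion at least $a_m-o(1)$ w.h.p. Let $a'_m$ be the limiting distortion of the decoder that rounds $p'_v$, counting all separator sites as errors. Both numbers can be computed to any accuracy by truncating the Poisson sums.

We claim that $a'_m-a_m\to0$. Call a site unseen if it is in the range of no sensor. Under either posterior, an unseen site takes each value with conditional probability at least $\kappa$. Given its value, the parts of the segment to its left and right are independent. Change the left boundary condition first, and couple the two laws at successive unseen sites. At each one they can be made to agree with probability at least $\kappa$, after which they coincide to the right. Repeat this for the right boundary condition. We obtain
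\[
|p_v-p'_v|\le(1-\kappa)^{N_-}+(1-\kappa)^{N_+},
\]
where $N_-$ and $N_+$ count the unseen sites of the segment on the two sides of $v$. Unseen sites have positive density, so the average of $E|p_v-p'_v|$ over a segment tends to zero as $m\to\infty$. Rounding $p'_v$ instead of $p_v$ adds at most $2|p_v-p'_v|$ to the error probability. This proves the claim.

The algorithm increases $m$ and the accuracy until it certifies $a'_m<D'$ or $a_m>D$. By the claim, one of these eventually happens. In the first case, every rate below $R$ is achievable at $D'$. In the second, no rate above $R$ is achievable at $D$.
\end{IEEEproof}

\section{Capacity bound examples}\label{sec:examples}

Consider independent fair targets and one-bit sensors whose readings are erased with probability $q<1$. Then $r(D)=1-h(D)$ and $K(\lambda)=1-e^{-(1-q)\lambda}$, so (\ref{limit}) gives
\[
C^*(D)=\frac{1-q}{\ln(1/h(D))},\qquad 0<D<1/2 .
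\]
For $q=0$ we have $C^*(0.1)\approx1.32$. No algorithm separates the sensing functions with $C_\Psi(0.1)\ge1.3$ from those with $C_\Psi(0.49)=0$.

The examples in \cite{RNK05} give weight $p$ to an empty site and to each agreeing ordered pair of neighbors, and weight $1-p$ otherwise. For $p=1/2$ the targets are independent. For $1/2<p<1$ they form a ferromagnetic Ising model in a nonzero field, which has a unique Gibbs measure \cite{FV}. Theorem \ref{main} therefore applies to each of these environments, with the flip probability $0.1$ used there.

Theorem \ref{main}, with $D'=D$, limits every general bound. Suppose that an upper bound $\overline C(\Psi)\ge C_\Psi(D)$ is the infimum of a sequence computable from $\Psi$. This includes computable single-letter bounds and hierarchies of multi-letter bounds. Then for every $R<C^*(D)$, some sensing function has $C_\Psi(D)=0$ and $\overline C(\Psi)\ge R$. Otherwise, testing $\overline C(\Psi_u)<R$ would enumerate exactly the words on which $U$ does not halt. Similarly, a computable lower bound falls below any prescribed positive number on some sensing functions of capacity at least $R$, since otherwise it would decide halting.

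Mutual information behaves differently. For independent targets, discard the readings of sensors that see more than one square of a grid of $j$-squares. This changes the information per site between the field and the readings by $O(c/j)\log|\cx|$, and it leaves independent squares. For rational parameters, the limiting information per site can therefore be computed to any accuracy, while the capacity cannot. This supports the observation in \cite{RNK11}, drawn there from the form of a lower bound, that mutual information is not the right measure for selecting sensors.

The sensing functions constructed here are artificial, and their ranges are very large. Our results concern algorithms and bounds that cover all sensing functions. They do not rule out formulas for special families such as weighted sums, and they do not exhibit a single sensor whose capacity is an uncomputable number.

\end{document}
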